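\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LC}{\mathcal{L}_d(\sigma)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{Two Variance Thresholds for Statistical Distances between Log-Concave Measures on $\Z^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how far the comparisons of Marsiglietti and Pandey between statistical distances extend from $\Z$ to $\Z^d$, $d \geq 2$. We consider log-concave (convex-extensible) measures with mean in $[-1,1]^d$ and standard deviation between $\sigma \geq 1$ and $10\sigma$ in every direction. The comparisons fail for $\sigma \leq \sqrt{d}/8$, hold for $\sigma \geq C\sqrt{d}$, and hold with dimension-free constants for $\sigma \geq Cd$. The last condition has the optimal order, because the constant in the comparison of Wasserstein and L\'evy-Prokhorov distances is at least exponential in $d/\sigma$. In every dimension $d \geq 2$, none of the logarithmic factors can be improved.
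\end{abstract}

\section{Introduction}

Under a convexity assumption, a weak distance between probability measures often controls a stronger one. Meckes and Meckes \cite{MM} proved inequalities of this kind for isotropic log-concave measures on $\R^d$, with explicit dependence on the dimension (see also \cite{CG}). Marsiglietti and Pandey \cite{MP} obtained counterparts on $\Z$.

We ask how far the discrete results extend to $\Z^d$. A lattice measure cannot be rescaled, so its variance is a true parameter of the problem, and the answer changes twice as this parameter grows. Write $\mu(k)$ for $\mu(\{k\})$. A probability measure $\mu$ on $\Z^d$, or a random vector with this law, is called log-concave if
$$ \mu(k) = e^{-V(k)}, \quad k \in \Z^d, $$
for some convex function $V \colon \R^d \to \R \cup \{+\infty\}$. This is the convex-extensible notion used in \cite{FGR}, and for $d=1$ it is the usual one. We call $\mu$ symmetric if $\mu(-k) = \mu(k)$ for all $k$.

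We use the following distances between probability measures on $\Z^d$, where $|\cdot|$ is the Euclidean norm.

\begin{enumerate}

\item The total variation and L\'evy-Prokhorov distances. Since distinct lattice points are at distance at least $1$, they are given by
$$ d_{TV}(\mu,\nu) = \sum_{k} |\mu(k) - \nu(k)|, \qquad d_{LP}(\mu,\nu) = \frac12 d_{TV}(\mu,\nu) = \min \P(X \neq Y), $$
with the minimum taken over couplings $(X,Y)$ of $\mu$ and $\nu$.

\item The Wasserstein distances $W_p(\mu,\nu) = \min \E[|X-Y|^p]^{1/p}$, $p \geq 1$.

\item The Kullback-Leibler divergence $D(\mu||\nu) = \sum_k \mu(k) \log (\mu(k)/\nu(k))$. Following \cite{MP}, the reference measure is taken in the class $\mathcal{Q}(\alpha,\gamma)$, $\alpha > 0$, $\gamma \geq 1$, of probability measures that satisfy $\log(1/\nu(k)) \leq \alpha |k|^2 + \log \gamma$ on their support.

\end{enumerate}

For centered log-concave measures on $\Z$ with bounded variance, it is shown in \cite{MP} that, as the distances tend to $0$,
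\begin{equation}\label{known}
W_1 \lesssim d_{LP} \log \frac{1}{d_{LP}}, \qquad W_q^q \lesssim W_p^p \log^{q-p} \frac{1}{W_p}, \qquad D \lesssim d_{TV} \log^2 \frac{1}{d_{TV}}.
\end{equation}
Here $1 \leq p \leq q$, and in the third bound $\nu$ is any member of $\mathcal{Q}(\alpha,\gamma)$ whose support contains that of $\mu$.

For $d \geq 2$ and $\sigma \geq 1$, let $\LC$ be the class of laws of log-concave random vectors $X$ on $\Z^d$ such that
$$ \E[X] \in [-1,1]^d, \qquad \sigma^2 I \preceq \Cov(X) \preceq 100 \sigma^2 I. $$
The first condition can always be arranged by a lattice translation. Let $A_d(\sigma) \in [0,+\infty]$ be the least constant such that, for all distinct $\mu,\nu \in \LC$,
\begin{equation}\label{defA}
W_1(\mu,\nu) \leq A_d(\sigma) \, \sigma \, d_{LP}(\mu,\nu) \left( \sqrt{d} + \log \frac{1}{d_{LP}(\mu,\nu)} \right).
\end{equation}
With a universal constant in place of $A_d(\sigma)$, this is the lattice form of \cite[Proposition 4]{MM}. We prove that, for a universal constant $C$,
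$$
\begin{array}{ll}
A_d(\sigma) = +\infty & \mbox{if } \sigma \leq \sqrt{d}/8, \\[2pt]
A_d(\sigma) < +\infty & \mbox{if } \sigma \geq C\sqrt{d}, \\[2pt]
A_d(\sigma) \geq 2e^{(d-1)/(33\sigma)} & \mbox{for all } \sigma \geq 1, \\[2pt]
A_d(\sigma) \leq C & \mbox{if } \sigma \geq Cd.
\end{array}
$$
The other two comparisons in \eqref{known} also fail for $\sigma \leq \sqrt d/8$, hold for $\sigma \geq C \sqrt d$, and have dimension-free constants for $\sigma \geq Cd$. It is asked in \cite{MP} whether the logarithms and the powers in \eqref{known} can be improved. We show that for $d \geq 2$ they cannot. We do not treat that question for $d=1$, and we do not find the exact growth of $A_d(\sigma)$ between the two thresholds.

The closest earlier estimate on $\Z^d$ is due to Fradelizi, Gavalakis and Rapaport \cite[Theorem 20 and Section 3.5]{FGR}. They prove exponential decay of a log-concave probability mass function whose continuous extension is isotropic or almost isotropic, for $\sigma$ large enough in terms of $d$ and with constants that depend on $d$. Our tail bound \eqref{tail} assumes nothing about the extension, and its range of validity has the optimal order. Integrability of the extension is studied in \cite{BP} and \cite{Int}; the latter shows that for $d \geq 2$ its integral is not bounded in terms of $d$ alone.

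Section \ref{2} compares lattice sums with integrals. Section \ref{3} gives the examples and the upper bounds.

\section{Preliminaries}\label{2}

The letters $c, C, C_1, \dots$ denote positive universal constants, and $C_q$ depends only on $q$. The values of $c$, $C$ and $C_q$ may change from line to line. We begin with three known results. The first collects standard properties of continuous log-concave laws.

\begin{lemma}[\cite{Bor}, \cite{LV}, \cite{Pao}]\label{cont}
Let $Y$ have a log-concave density on $\R^d$, let $\ell$ be a non-constant affine function, and let $t \geq 0$.
\begin{enumerate}
\item[(a)] $\P(|\ell(Y)| > t \, \E[|\ell(Y)|]) \leq 2e^{-ct}$.
\item[(b)] The density of $\ell(Y)$ is at most $\Var(\ell(Y))^{-1/2}$.
\item[(c)] If $\Cov(Y) \preceq s^2 I$, then $\P(|Y - \E[Y]| > Cs(\sqrt{d} + t)) \leq e^{-t}$.
\end{enumerate}
\end{lemma}

The second is the sparsification theorem of Batson, Spielman and Srivastava.

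\begin{lemma}[\cite{BSS}]\label{bss}
Given finitely many vectors $w_i \in \R^n$, there are $s_i \geq 0$, at most $4n$ of them nonzero, such that $\sum w_i w_i^T \preceq \sum s_i w_i w_i^T \preceq 9 \sum w_i w_i^T$.
\end{lemma}

Guo, Fang and Lu \cite[Theorem 1.1]{GFL} proved the Koml\'os conjecture: finitely many vectors of Euclidean norm at most $1$ have a signed sum of $\ell_\infty$-norm less than $3\sqrt{2\pi} < 8$ (see \cite{KL} for another proof, with a larger constant). By the bound of linear discrepancy by hereditary discrepancy \cite{LSV}, this gives the third result.

\begin{lemma}[\cite{GFL}, \cite{LSV}]\label{komlos}
Let $M$ be a real matrix with $d$ columns, each of Euclidean norm at most $1$. For every $x \in \R^d$ there is $v \in (x + \Z^d) \cap [-1,1]^d$ with $\|Mv\|_\infty \leq 8$.
\end{lemma}

Sparsification lets us inscribe a zonotope in any convex set that carries large second moments.

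\begin{lemma}\label{zono}
Let $K \subset \R^d$ be convex with $0 \in K$. Suppose that a finitely supported random vector $Y \in K$ satisfies $\E[YY^T] \succeq \rho^2 I$, where $\rho > 0$. Then there are a point $b$ and a matrix $M$ with $d$ columns and $\|M\|_{op} \leq 18\sqrt{d}/\rho$ such that $b + v \in K$ whenever $\|Mv\|_\infty \leq 1$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{bss} to the vectors $\sqrt{\P(Y=y)} \, (y,1) \in \R^{d+1}$. We obtain at most $8d$ points $y_i \in K$ and weights $q_i > 0$ with $\sum q_i y_i y_i^T \succeq \rho^2 I$ and $\sum q_i \leq 9$. In particular $\sum \sqrt{q_i} \leq 9\sqrt{d}$. Let $G$ be the matrix with columns $g_i = \sqrt{q_i} \, y_i/(9\sqrt{d})$. Then $\sum t_i g_i \in K$ for all $t_i \in [0,1]$, and $GG^T \succeq \rho^2 I/(81d)$. Take $b = \frac12 \sum g_i$ and $M = 2G^T(GG^T)^{-1}$. The norm bound holds, and $b + v = \sum \frac12 (1 + (Mv)_i) g_i$.
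\end{proof}

For a function $F \colon \R^d \to [0,+\infty]$, put
$$ S(F) = \sum_{k \in \Z^d} e^{-F(k)}, \qquad J(F) = \int_{\R^d} e^{-F(x)} dx. $$
Let $X$ have a finitely supported log-concave law $\mu$ with a mode at $0$. By the potential of $X$ we mean the lower convex envelope $V$ of the function $\log(\mu(0)/\mu(k))$ on the support of $\mu$. It is nonnegative and lower semicontinuous, it is finite exactly on the convex hull of the support, and $V(0) = 0$. By log-concavity, $\mu(k) = e^{-V(k)}/S(V)$ for every $k \in \Z^d$.

We say that $X$ is \emph{$H$-dominated} if there are a random vector $U \in [-1,1]^d$ independent of $X$ and a log-concave probability density $g$ on $\R^d$ such that $X+U$ has a density bounded by $e^H g$. A tiling argument gives a first estimate of $H$.

\begin{lemma}\label{first}
Let $X$ be finitely supported and log-concave on $\Z^d$, with a mode at $0$ and potential $V$. Suppose that $\Cov(X) \succeq \sigma^2 I$ with $\sigma \geq 1300\sqrt{d}$. Then:
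\begin{enumerate}
\item[(a)] $\E[V(X)] \leq 11d$.
\item[(b)] $V \leq 11d$ on a ball of radius $\sigma/(26\sqrt{d})$. If $X$ is symmetric, this holds on a ball of radius $\sigma/\sqrt{2}$.
\item[(c)] $X$ is $H$-dominated with $H = Cd^{3/2}/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau = \max\{d, \E[V(X)^2]^{1/2}\}$, $K = \{V \leq \tau\}$ and $w(k) = \max\{1, V(k)/\tau\}$. For $k$ in the support of $X$, convexity gives $k/w(k) \in K$. Let $Y$ take the value $k/w(k)$ with probability proportional to $\mu(k) w(k)^2$. Since $\E[w(X)^2] \leq 2$,
$$ \E[YY^T] = \frac{\E[XX^T]}{\E[w(X)^2]} \succeq \frac{\sigma^2}{2} I. $$
Lemma \ref{zono} provides $b$ and $M$ with $\|M\|_{op} \leq 26\sqrt{d}/\sigma$. Thus $K$ contains a ball of radius $\sigma/(26\sqrt{d})$. If $X$ is symmetric, so is $K$, and the last display shows that its support function is at least $\sigma/\sqrt2$ on the unit sphere. Hence (a) and (b) will follow from $\tau \leq 11d$.

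Let $\delta = 208\sqrt{d}/\sigma \leq 1/6$. By Lemma \ref{komlos}, the lattice translates of the compact set $\{v \in [-1,1]^d : \|Mv\|_\infty \leq \delta\}$ cover $\R^d$. This set therefore contains a Borel fundamental domain $\Omega$ of $\Z^d$, and $\delta b + \Omega \subset \delta K$. For $k \in \Z^d$ and $u \in \delta b + \Omega$, convexity and $V \geq 0$ give
\begin{equation}\label{homothety}
V\left( \frac{k+u}{1+\delta} \right) \leq V(k) + \delta\tau, \qquad V(k) \leq V\left( \frac{k-u}{1-\delta} \right) + \delta\tau.
\end{equation}
Exponentiate, integrate in $u$ and sum in $k$. Since $V(x/2) \leq V(x)/2$ implies $J(V/2) \leq 2^d J(V)$, we get
\begin{equation}\label{tiling}
S(V/2) \leq e^{\delta\tau/2} (2+2\delta)^d J(V), \qquad S(V) \geq e^{-\delta\tau} (1-\delta)^d J(V).
\end{equation}
Therefore $\E[e^{V(X)/2}] = S(V/2)/S(V) \leq e^{\tau/4} 3^d$, and
$$ \P(V(X) > \tau/2 + 2d \log 3 + 2t) \leq e^{-t}, \quad t \geq 0. $$
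It follows that $\E[V(X)^2]^{1/2} \leq \tau/2 + 2d\log 3 + 2\sqrt2$, whence $\tau \leq 11d$.

For (c), let $U$ be uniform on $\Omega$. By \eqref{homothety}, the density of $X+U$ at $x$ is at most
$$ \frac{e^{\delta\tau}}{S(V)} \exp\left( -V\left( \frac{x + \delta b}{1+\delta} \right) \right). $$
This function is log-concave, and by \eqref{tiling} its integral is at most $e^{2\delta\tau} \left( \frac{1+\delta}{1-\delta} \right)^d \leq e^{25\delta d}$.
\end{proof}

To do better we use randomized rounding, as Kannan and Vempala \cite{KV} did to count the lattice points of a polytope that contains a large ball. Let
$$ \phi(x) = \prod_{i=1}^d (1 - |x_i|)_+, \qquad Q_t F(x) = \min_{y} \left\{ F(y) + \frac{|x-y|^2}{2t} \right\}. $$
The function $\phi$ is a probability density, and $\sum_k \phi(x-k) = 1$ for all $x$. The infimum convolutions $Q_t$ preserve convexity and satisfy $Q_s Q_t = Q_{s+t}$. The quantity $J(Q_tF)$ is a functional version of the Wills functional \cite{Had}.

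\begin{lemma}\label{round}
Let $F \colon \R^d \to [0,+\infty]$ be convex, lower semicontinuous and not identically $+\infty$. Then
\begin{equation}\label{pointwise}
\sum_{k \in \Z^d} \phi(x-k) e^{-F(k)} \leq e^{-Q_{1/4}F(x)}, \quad x \in \R^d.
\end{equation}
Moreover, $S(F) \leq J(Q_{1/4}F)$ and $J(F) \leq S(Q_{1/4}F)$.
\end{lemma}

\begin{proof}
Let $\xi$ be a random vector with $\E[e^{\langle \theta, \xi \rangle}] \leq e^{|\theta|^2/8}$ for all $\theta$. If $y$ attains the minimum in $Q_{1/4}F(x)$, then $\theta = 4(x-y)$ is a subgradient of $F$ at $y$. Thus $F(x+\xi) \geq F(y) + 4|x-y|^2 + \langle \theta, \xi \rangle$, and
\begin{equation}\label{subg}
\E[e^{-F(x+\xi)}] \leq e^{-F(y) - 2|x-y|^2} = e^{-Q_{1/4}F(x)}.
\end{equation}
First let $\P(x + \xi = k) = \phi(x-k)$. The coordinates of $\xi$ are independent, centered, and each confined to an interval of length $1$, so Hoeffding's lemma applies. This proves \eqref{pointwise}, and integration gives $S(F) \leq J(Q_{1/4}F)$. Next let $\xi$ have density $\phi$, so that $\E[e^{\langle \theta, \xi \rangle}] \leq e^{|\theta|^2/12}$. Summing \eqref{subg} over $x \in \Z^d$ gives $J(F) \leq S(Q_{1/4}F)$.
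\end{proof}

The last lemma bounds the mass of the majorant in \eqref{pointwise}.

\begin{lemma}\label{mass}
Let $V \colon \R^d \to [0,+\infty]$ be convex, lower semicontinuous, and infinite outside a bounded set. Suppose that $V \leq 12d$ on a ball of radius $r \geq 50\sqrt{d}$, and put $a = d/r$. Then
$$ J(Q_{1/4}V) \leq e^{400(a+a^2)} S(V). $$
\end{lemma}

\begin{proof}
Let $x_0$ be the center of the ball. For $\rho > 0$, put $V^\rho(x) = \min_{|y-x| \leq \rho} V(y)$ and $\eta = \rho/r$. If $|x-y| \leq \rho$, then $x + \eta x_0 = y + \eta z$ with $z$ in the ball. By convexity,
$$ V\left( \frac{x + \eta x_0}{1+\eta} \right) \leq V^\rho(x) + 12\eta d, \qquad \mbox{so} \qquad J(V^\rho) \leq e^{13a\rho} J(V). $$
Also $e^{-Q_1V(x)} \leq \int_0^\infty e^{-V^\rho(x)} \rho e^{-\rho^2/2} d\rho$, as one sees by keeping only $\rho \geq |x-y|$, where $y$ attains the minimum in $Q_1V(x)$. Hence, whatever the value of $r>0$,
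\begin{equation}\label{outer}
\frac{J(Q_1V)}{J(V)} \leq \int_0^\infty e^{13a\rho} \rho e^{-\rho^2/2} d\rho \leq 1 + 13a\sqrt{2\pi} \, e^{169a^2/2} \leq e^{85(a+a^2)}.
\end{equation}

It remains to bound $S(V)$ from below. Fix $\rho = 20(1+a)$, so that $\eta = \rho/r \leq 1/2$, and define
$$ F(x) = V\left( \frac{x - \eta x_0}{1-\eta} \right). $$
Then $F \leq 12d$ on a ball of radius $r/2$. Put $L = 340(a+a^2)$. Lemma \ref{round} and inequality \eqref{outer} for $F$ give
\begin{equation}\label{chain}
J(F) \leq S(Q_{1/4}F) \leq S(Q_{1/2}F) \leq J(Q_{3/4}F) \leq e^L J(F).
\end{equation}
For $k \in \Z^d$, let $y_k$ attain the minimum in $Q_{1/4}F(k)$. Call $k$ far if $|k - y_k| > \rho$. In that case $Q_{1/2}F(k) \leq Q_{1/4}F(k) - \rho^2$. By \eqref{chain} and $L \leq \rho^2$,
$$ \sum_{k \ \mathrm{far}} e^{-Q_{1/4}F(k)} \leq \frac{S(Q_{1/2}F) - S(Q_{1/4}F)}{e^{\rho^2} - 1} \leq \frac{e^L - 1}{e^{\rho^2} - 1} J(F) \leq \frac{L}{\rho^2} J(F) \leq \frac{a}{1+a} J(F). $$
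The other points therefore contribute at least $e^{-a} J(F)$ to $S(Q_{1/4}F)$. Each of them can be written as $k = (y_k - \eta x_0) + \eta z$ with $z$ in the ball, and so
$$ V(k) \leq F(y_k) + 12\eta d \leq Q_{1/4}F(k) + 12a\rho. $$
Since $J(F) = (1-\eta)^d J(V) \geq e^{-2a\rho} J(V)$, we obtain
$$ S(V) \geq e^{-14a\rho - a} J(V) \geq e^{-281(a+a^2)} J(V). $$
Together with \eqref{outer}, this proves the lemma.
\end{proof}

\section{Main results and proofs}\label{3}

Our first theorem shows that all three comparisons in \eqref{known} fail when the variance is below a small multiple of the dimension. In the examples, $d$ and $\sigma$ are fixed and $N \to \infty$. We will use the fact that if $\E[|X-X'|^2] \leq \sigma^2$, then the standard deviations of $X$ and $X'$ in any direction differ by at most $\sigma$.

\begin{theorem}\label{failure}
Let $1 \leq \sigma \leq \sqrt{d}/8$. There are $\gamma \geq 1$ and measures $\mu_N, \nu_N \in \LC$ with a common support and $\nu_N \in \mathcal{Q}(1,\gamma)$, such that $0 < \eps_N = d_{LP}(\mu_N,\nu_N) \to 0$ and
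$$ W_1(\mu_N,\nu_N) \sim \sigma \sqrt{\eps_N}, \qquad W_2(\mu_N,\nu_N) \to \sigma, \qquad D(\mu_N||\nu_N) \to \sigma^2. $$
In particular, $A_d(\sigma) = +\infty$.
\end{theorem}

\begin{proof}
Let $n = d-2$ and $m = \lceil 4\sigma\sqrt{n} \rceil + 1$. Since $d \geq 64$, we have $m + 1 \leq 7\sigma\sqrt{n} < n$. We use Seb\H{o}'s simplex \cite{Seb}, whose vertices are $0$ and $v_i = m e_i + e_{i+1} \in \Z^n$, with indices modulo $n$.

This simplex contains no other lattice point. Indeed, suppose that $z = \sum \lambda_i v_i$ is one. Then all $\lambda_i$ lie in $[0,1)$ and one of them is positive. As $z_i = m\lambda_i + \lambda_{i-1}$ is an integer, $\lambda_{i-1} > 0$ forces $\lambda_i > 0$. So every $z_i$ is at least $1$, and $n \leq \sum z_i \leq m+1$, a contradiction.

Let $Z$ equal $0$ with probability $1/2$, and each $v_i$ with probability $1/(2n)$. The matrix $G$ with columns $v_i$ has its singular values in $[m-1,m+1]$. With $\mathbf{1} = (1,\dots,1)^T$,
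$$ \E[Z] = \frac{m+1}{2n} \mathbf{1}, \qquad \Cov(Z) = G \left( \frac{I}{2n} - \frac{\mathbf{1}\mathbf{1}^T}{4n^2} \right) G^T. $$
The eigenvalues of $\Cov(Z)$ thus lie between $(m-1)^2/(4n) \geq 4\sigma^2$ and $(m+1)^2/(2n) \leq 25\sigma^2$. Put $j = \lceil 5\sigma \rceil$. Let $Z'$ be uniform on $\{-j,\dots,j\}^2$ when $Z=0$, and let $Z' = 0$ otherwise. Then $Z'$ is uncorrelated with $Z$ and has covariance $\frac16 j(j+1) I$. Hence $(Z,Z') \in \Z^d$ has standard deviation in $[2\sigma,5\sigma]$ in every direction.

In the law of $(Z,Z')$, move a mass $t$ from $(v_1,0,0)$ to $(v_1,N,1)$. Call the result $\mu_N$ when $t = \sigma^2/(N^2+1)$, and $\nu_N$ when $t = e^{-N^2}$. For large $N$ the move has quadratic cost at most $\sigma^2$, and it changes the mean by $o(1)$. So both measures satisfy the moment conditions defining $\LC$.

They are also log-concave. If a convex combination of points of the support lies in $\Z^d$, its projection on $\R^n$ is a vertex of the simplex, so all the points involved lie over that vertex. Over $0$ the measure is constant on the lattice points of a square. Over $v_1$ the support consists of the ends of a segment with no other lattice point, and over any other vertex it is a single point. Thus the lower convex envelope of $-\log\mu_N$ agrees with $-\log \mu_N$ on $\Z^d$, and likewise for $\nu_N$.

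Apart from the new atom, the atoms of $\nu_N$ have masses bounded below, so $\nu_N \in \mathcal{Q}(1,\gamma)$ with $\gamma$ independent of $N$. We have $\eps_N \sim \sigma^2/N^2$. Every coupling moves a mass at least $\eps_N$ from the new atom to the others, which are at distance $N + O(1)$, and one coupling moves nothing else. Hence $W_q^q \sim \eps_N N^q$ for all $q \geq 1$. Finally, the new atom contributes $\sigma^2 + o(1)$ to the divergence, and the rest contributes $o(1)$.
\end{proof}

\begin{remark}
The Cauchy-Schwarz inequality gives $W_1 \leq C\sigma\sqrt{d \cdot d_{LP}}$ from the moment conditions alone. In the range of Theorem \ref{failure}, log-concavity therefore does not improve the rate in $d_{LP}$ at all. The measures in this theorem have nonzero mean, and we make no such claim for measures with mean exactly $0$.
\end{remark}

The next theorem shows that a dimension-free comparison requires a much larger variance, even for symmetric measures. In the example, the sides of a box are tilted so slightly that each coordinate loses a single value. The $d-1$ losses together hide a very long tail from the covariance.

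\begin{theorem}\label{lower}
For all $d \geq 2$ and $\sigma \geq 1$,
$$ A_d(\sigma) \geq 2 \exp\left( \frac{d-1}{33\sigma} \right). $$
The same bound holds if \eqref{defA} is required only for symmetric measures.
\end{theorem}

\begin{proof}
Let $n = d-1$ and $m = \lceil 4\sigma \rceil \leq 5\sigma$. For integers $N > m$, consider the symmetric polytope
$$ P_N = \left\{ (x,z) \in \R^n \times \R : |z| \leq N, \ \left| x_i - \frac{z}{2N} \right| \leq m + \frac{m}{2N} \mbox{ for all } i \right\}. $$
At an integer height $z \in [-N,N]$, its lattice points are those with $x$ in
$$ \{-m,\dots,m\}^n, \qquad \{-m+1,\dots,m\}^n, \qquad \mbox{or} \qquad \{-m,\dots,m-1\}^n, $$
according as $|z| \leq m$, $z > m$, or $z < -m$. Put
$$ \lambda = \left( \frac{2m}{2m+1} \right)^n \leq e^{-n/(11\sigma)}, \qquad L = \frac{m}{2} \lambda^{-1/3}. $$
Let $(X,Z)$ have the law $\mu_N$ proportional to $e^{-(|z|-m)_+/L}$ on $P_N \cap \Z^d$. This law is symmetric and log-concave. The mass function of $Z$ is proportional to $1$ for $|z| \leq m$, and to $\lambda e^{-j/L}$ for $|z| = m+j$, $1 \leq j \leq N-m$. Therefore
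$$ \P(|Z| > m) \leq \frac{\lambda L}{m} = \frac{\lambda^{2/3}}{2}, \qquad \E[(|Z|-m)_+^2] \leq \frac{\lambda}{m} \sum_{j \geq 1} j^2 e^{-j/L} \leq \frac{3\lambda L^3}{m} = \frac{3m^2}{8}. $$
Since also $\E[Z^2] \geq m(m+1)/3$, the standard deviation of $Z$ lies in $[m/2, 9m/5]$. Given $Z$, the coordinates of $X$ are independent with standard deviations in $[m/2,m]$. So $(X - \E[X|Z], Z)$ has a diagonal covariance matrix and standard deviations in $[2\sigma, 9\sigma]$. Moreover,
$$ \E\big[ |\E[X|Z]|^2 \big] = \frac{n}{4} \P(|Z| > m) \leq \frac{n}{8} e^{-2n/(33\sigma)} \leq \frac{33\sigma}{16e} \leq \sigma^2. $$
It follows that $\mu_N \in \LC$.

For $N > m+1$, the measure $\mu_{N-1}$ is $\mu_N$ conditioned on $|z| < N$. Thus $\eps_N = d_{LP}(\mu_N,\mu_{N-1})$ equals $\mu_N(|z| = N)$, and $\log(1/\eps_N) \sim N/L$. Testing against the $1$-Lipschitz function $|z|$,
$$ W_1(\mu_N,\mu_{N-1}) \geq \eps_N \left( N - \int |z| \, d\mu_{N-1} \right) \geq \eps_N (N - 10\sigma). $$
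Letting $N \to \infty$ in \eqref{defA} gives $A_d(\sigma) \geq L/\sigma \geq 2\lambda^{-1/3}$.
\end{proof}

We turn to the upper bounds. They rest on the following comparison with continuous log-concave measures, whose main case is (iii).

\begin{theorem}\label{dom}
There are universal constants $C_0, C$ with the following property. A finitely supported log-concave random vector $X$ on $\Z^d$ with $\Cov(X) \succeq \sigma^2 I$ is $H$-dominated, where
\begin{enumerate}
\item[(i)] $H = Cd^{3/2}/\sigma$, if $\sigma \geq C_0\sqrt{d}$;
\item[(ii)] $H = C(d/\sigma + d^2/\sigma^2)$, if $\sigma \geq C_0\sqrt{d}$ and $X$ is symmetric;
\item[(iii)] $H = Cd/\sigma$, if $\sigma \geq C_0 d$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a lattice translation, $X$ has a mode at $0$. In the symmetric case no translation is needed. Case (i) is Lemma \ref{first}(c).

Let $V$ be the potential of $X$, and define $F$, $g$ and $h$ by
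$$ F = Q_{1/4}V, \qquad g = \frac{e^{-F}}{J(F)}, \qquad e^h = \frac{J(F)}{S(V)}. $$
Let $U$ have density $\phi$ and be independent of $X$. By \eqref{pointwise}, the density of $X+U$ is at most $e^h g$. So $h \geq 0$ and $X$ is $h$-dominated. Case (ii) follows from Lemma \ref{first}(b) and Lemma \ref{mass} with $r = \sigma/\sqrt2$.

Assume now that $\sigma \geq C_0 d$ with $C_0 \geq 1300$. The same two lemmas, with $r = 50\sqrt{d}$, give the preliminary bound $1 + h \leq 10d$. We will show that $V \leq 12d$ on a ball of radius $c\sigma/\sqrt{1+h}$. Lemma \ref{mass} then bounds $h$ in terms of itself.

Let $Y$ have density $g$, and put $x_0 = \frac12(\E[X] + \E[Y])$. The function $F$ is convex and differentiable, has quadratic growth, and vanishes at $0$. Integration by parts gives
$$ \E[F(Y)] \leq \E[\langle \nabla F(Y), Y \rangle] = d. $$
Fix $\theta \neq 0$, and let $\ell(x) = V^*(\theta) - \langle \theta, x \rangle$, where $V^*$ is the Legendre transform of $V$. Then $\ell \geq -V$. Using this at the point $y$ for which $F(x) = V(y) + 2|x-y|^2$, we also get $\ell(x) \geq -F(x) - |\theta|\sqrt{F(x)}$. With Lemma \ref{first}(a), the negative parts therefore satisfy
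$$ \E[\ell(X)_-] \leq 11d, \qquad \E[\ell(Y)_-] \leq d + |\theta|\sqrt{d}. $$
Since $|\ell| = \ell + 2\ell_-$ and $|U| \leq \sqrt{d}$,
$$ \E[|\ell(X+U)|] + \E[|\ell(Y)|] \leq 2\ell(x_0) + 24d + 3|\theta|\sqrt{d} =: m. $$
Let $\xi = |\ell(X+U)|$. Then $\E[\xi] \leq m$, while domination and Lemma \ref{cont}(a) give $\P(\xi > u) \leq 2e^{h - cu/m}$. Split the integral $\E[\xi^2] = \int_0^\infty 2u \, \P(\xi > u) du$ at $u_0 = hm/c$. This yields
$$ \sigma^2 |\theta|^2 \leq \E[\xi^2] \leq 2u_0 m + \int_{u_0}^\infty 4u e^{-c(u-u_0)/m} du \leq C_1^2 (1+h) m^2. $$
Put $r = \sigma/(4C_1\sqrt{1+h})$, so that $4r|\theta| \leq m$. Since $1+h \leq 10d$, we have $r \geq 50\sqrt{d}$ when $C_0$ is large enough. The term $3|\theta|\sqrt{d}$ in $m$ can then be absorbed, and we obtain
$$ r|\theta| + \langle \theta, x_0 \rangle - V^*(\theta) \leq 12d. $$
This also holds for $\theta = 0$, and neither $r$ nor $x_0$ depends on $\theta$. As $V = V^{**}$, it follows that $V \leq 12d$ on the ball of radius $r$ about $x_0$. By Lemma \ref{mass} and $d \leq \sigma$,
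$$ h \leq 400 \left( \frac{d}{r} + \frac{d^2}{r^2} \right) \leq C_2 (1+h) \frac{d}{\sigma}, $$
where $C_2$ does not depend on $C_0$. Taking $C_0 \geq 2C_2$, we conclude that $h \leq 2C_2 d/\sigma$.
\end{proof}

\begin{remark}
Case (iii) does not depend on the Koml\'os conjecture. In that range one may round to the nearest lattice point in the proof of Lemma \ref{first} and take $\delta = 13d/\sigma$, which gives parts (a) and (b).
\end{remark}

\begin{remark}
The order $d/\sigma$ in (iii) is optimal. Let $\sigma \geq d \geq 2$, and take $(X,Z)$ uniform on $P_{5m} \cap \Z^d$, in the notation of Theorem \ref{lower}. Since $|\E[X|Z]|^2 \leq n/4 \leq \sigma^2$, its covariance is at least $\sigma^2 I$, as in that proof. Suppose that it is $H$-dominated. The law of $Z + U_d$ gives the intervals $[2im, (2i+1)m - 1)$, $i = 0,1,2$, the masses $w, \lambda w, \lambda w$, where $w \geq (m-1)/(10m+1)$. The last marginal of $g$ gives them masses $g_0, g_1, g_2$ that differ from these by at most $1 - e^{-H} \leq H$. Log-concavity implies $g_1^2 \geq g_0 g_2$, and so $4H \geq \lambda(1-\lambda)w^2 \geq cd/\sigma$.
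\end{remark}

We can now extend \eqref{known} to $\Z^d$. Once the tail bound \eqref{tail} is known, the comparisons follow by truncation, as in \cite{MM} and \cite{MP}.

\begin{theorem}\label{upper}
There is a universal constant $C$ for which the following holds in each of the cases
\begin{enumerate}
\item[(i)] $\sigma \geq C\sqrt{d}$, $\mathcal{C} = \LC$, and $B = Ce^{Cd^{3/2}/\sigma}$;
\item[(ii)] $\sigma \geq C\sqrt{d}$, $\mathcal{C}$ is the set of symmetric members of $\LC$, and $B = Ce^{Cd^2/\sigma^2}$;
\item[(iii)] $\sigma \geq Cd$, $\mathcal{C} = \LC$, and $B = C$.
\end{enumerate}
Every $\mu \in \mathcal{C}$ satisfies
\begin{equation}\label{tail}
\mu\big( |x| > B\sigma(\sqrt{d} + t) \big) \leq e^{-t}, \quad t \geq 0.
\end{equation}
Put $R(u) = B\sigma(\sqrt{d} + \log_+(1/u))$. If $\mu, \nu \in \mathcal{C}$, $\eps = d_{LP}(\mu,\nu) > 0$ and $1 \leq p \leq q$, then
\begin{equation}\label{wass}
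W_q^q(\mu,\nu) \leq C_q \, \eps R(\eps)^q, \qquad W_q^q(\mu,\nu) \leq C_q W_p^p(\mu,\nu) \, R\left( \frac{W_p(\mu,\nu)}{B\sigma} \right)^{q-p}.
\end{equation}
If instead $\mu \in \mathcal{C}$, $\nu \in \mathcal{Q}(\alpha,\gamma)$, $\eps = d_{LP}(\mu,\nu) > 0$, and the support of $\nu$ contains that of $\mu$, then
\begin{equation}\label{kl}
D(\mu||\nu) \leq \eps \left( 1 + \log\gamma + C\alpha R(\eps)^2 \right).
\end{equation}
In particular, $A_d(\sigma)$ is finite in case (i), and bounded by a universal constant in case (iii).
\end{theorem}

\begin{proof}
Let $X$ have the law $\mu$ conditioned on $[-N,N]^d$. It is log-concave, and symmetric if $\mu$ is. For large $N$, its standard deviations lie in $[\sigma/2, 11\sigma]$ and $|\E[X]| \leq 2\sqrt{d}$. Apply Theorem \ref{dom} with $\sigma/2$ to obtain $H$, $U$ and $g$, and let $Y$ have density $g$.

For a unit vector $\theta$, Lemma \ref{cont}(b) bounds the density of $\langle \theta, X+U \rangle$ by $e^H \Var(\langle \theta, Y \rangle)^{-1/2}$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence
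$$ \Var(\langle \theta, Y \rangle) \leq 12e^{2H} \Var(\langle \theta, X+U \rangle) \leq 12e^{2H}(121\sigma^2 + d) \leq Ce^{2H}\sigma^2. $$
Use Lemma \ref{cont}(c) with $t+H$ in place of $t$. By domination, $|U| \leq \sqrt{d}$ and $1 + H \leq e^H$,
$$ \P\big( |X - \E[Y]| > Ce^{2H}\sigma(\sqrt{d} + t) \big) \leq e^{-t}, \quad t \geq 0. $$
Integrating gives $|\E[X] - \E[Y]| \leq Ce^{2H}\sigma\sqrt{d}$. So the same tail bound holds for $|X|$, with a larger constant. Letting $N \to \infty$ proves \eqref{tail}.

If a measure $\mu' \leq \mu$ has total mass at most $u$, then \eqref{tail} implies
\begin{equation}\label{sub}
\int |x|^q d\mu' \leq \int_0^{\min\{u,1\}} R(s)^q ds \leq C_q \, u R(u)^q.
\end{equation}
Take a coupling $(X,Y)$ of $\mu$ and $\nu$ with $\P(X \neq Y) = \eps$, and apply \eqref{sub} to $X$ and $Y$ on the event $\{X \neq Y\}$. This gives the first inequality in \eqref{wass}.

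For the second, take a coupling that is optimal for $W_p = W_p(\mu,\nu)$, and put $T = B\sigma(\sqrt{d}+t)$. The event $\{|X-Y| > 2T\}$ has probability at most $2e^{-t}$, so by \eqref{sub},
$$ W_q^q \leq (2T)^{q-p} W_p^p + C_q T^q e^{-t}. $$
Choose $t = 2p\log_+(B\sigma\sqrt{d}/W_p)$. Then $T^p e^{-t} \leq C_q (B\sigma\sqrt{d})^p e^{-t/2} \leq C_q W_p^p$ and $T \leq C_q R(W_p/(B\sigma))$, which completes the proof of \eqref{wass}.

Finally, $x\log(x/y) \leq (x-y)(1 + \log(1/y))$ for $0 < y < x \leq 1$. Discarding the nonpositive terms of the divergence,
$$ D(\mu||\nu) \leq \sum_k (\mu(k) - \nu(k))_+ \left( 1 + \log\gamma + \alpha|k|^2 \right). $$
The measure $(\mu-\nu)_+ \leq \mu$ has mass $\eps$, so \eqref{kl} follows from \eqref{sub} with $q=2$.
\end{proof}

\begin{remark}
Theorems \ref{failure}, \ref{lower} and \ref{upper} locate both thresholds up to universal factors. For $C\sqrt{d} \leq \sigma \leq d$ they give $cd/\sigma \leq \log A_d(\sigma) \leq Cd^{3/2}/\sigma$, and the upper bound improves to $Cd^2/\sigma^2$ when only symmetric measures are considered. We do not know the exact order in this range.
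\end{remark}

The last theorem shows that, however large the variance, the rates in \eqref{wass} and \eqref{kl} are optimal as the distances tend to $0$. One sequence of pairs attains all of them.

\begin{theorem}\label{logs}
Let $d \geq 2$ and $\sigma \geq 1$. There are $\gamma \geq 1$ and symmetric measures $\mu_N, \nu_N \in \LC$ with a common support and $\nu_N \in \mathcal{Q}(1,\gamma)$, such that $0 < \eps_N = d_{LP}(\mu_N,\nu_N) \to 0$ and, for every $q \geq 1$,
$$ W_q^q(\mu_N,\nu_N) \asymp \eps_N \log^q \frac{1}{\eps_N}, \qquad D(\mu_N||\nu_N) \asymp \eps_N \log^2 \frac{1}{\eps_N}. $$
Consequently $W_q^q \asymp W_p^p \log^{q-p}(1/W_p)$ along this sequence, for all $1 \leq p \leq q$. Here $\asymp$ denotes equality up to factors independent of $N$.
\end{theorem}

\begin{proof}
Let $m = \lceil 2\sigma \rceil$. It suffices to treat $d=2$, since taking products with the uniform law on $\{-m,\dots,m\}^{d-2}$ changes none of the distances. Consider the polygon
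$$ \Pi_N = \conv\big( ([-m,m] \times [-N,N]) \cup \{\pm(m+1,2N)\} \big), $$
and call the two points $\pm(m+1,2N)$ its tips. They are its only lattice points $(x,z)$ with $|x| > m$. Let $\mu_N$ be proportional to $e^{-|z|/\sigma}$ on $\Pi_N \cap \Z^2$. Let $\nu_N$ be proportional to $e^{-|z|/\sigma - s(|x|-m)_+}$ on the same set, where $s$ is chosen so that the tips have total mass $e^{-N^2}$. For large $N$ we have $s > 0$, so both measures are symmetric and log-concave. Also $\nu_N \in \mathcal{Q}(1,\gamma)$ with $\gamma$ independent of $N$.

By dominated convergence, both covariance matrices tend to the diagonal matrix with entries $m(m+1)/3$ and $1/(2\sinh^2(1/(2\sigma)))$. These entries lie in $[4\sigma^2/3, 4\sigma^2]$, so $\mu_N, \nu_N \in \LC$ for large $N$.

The ratio of the two measures is constant on the tips and constant off the tips. Hence $\eps_N$ is the difference of the masses they give to the tips, and
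$$ \eps_N \asymp e^{-2N/\sigma}, \qquad D(\mu_N||\nu_N) \sim \eps_N N^2. $$
The polygon lies below the line through $(-m,N)$ and $(m+1,2N)$. By symmetry, its lattice points other than the tips satisfy $|z| \leq 2N - N/(2m+1)$. Every coupling therefore moves a mass at least $\eps_N$ by at least $N/(2m+1)$. On the other hand, $\Pi_N$ has diameter at most $5N$ for large $N$. Thus
$$ \eps_N \left( \frac{N}{2m+1} \right)^q \leq W_q^q(\mu_N,\nu_N) \leq \eps_N (5N)^q. $$
The result follows, since $\log(1/\eps_N) \asymp \log(1/W_p(\mu_N,\nu_N)) \asymp N$.
\end{proof}

\end{document}
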